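\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HC}{\mathsf{HCMM}}
\newcommand{\LH}{\mathsf{LHCMM}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Optimality Gaps for Coded Computation\\ over Heterogeneous Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded distributed matrix multiplication, a master assigns coded rows to $n$ workers with different random speeds and waits until enough results have come back. Reisizadeh, Prakash, Pedarsani and Avestimehr showed that their HCMM load allocation minimizes the expected waiting time in the limit $n\to\infty$. We determine the rate of this convergence and give an allocation that improves on it. As in their model, loads are real numbers and each worker replies once. The run-times belong to a uniformly regular class that contains the shifted exponential and shifted Weibull laws with parameters in a compact set. For every such cluster, we prove that the relative optimality gap of HCMM is at most $(\rho+o(1))/n$, where $\rho$ is its coding redundancy. Neither the rate nor the constant can be improved. When the normalized HCMM loads have a limiting distribution whose support contains them, we compute the $1/n$ term of the optimum and attain it with a new $\OO(n^3)$ algorithm, \emph{Lattice HCMM}. The gap turns out to depend on the arithmetic of the speeds. For $K\ge2$ machine types in positive proportions and almost all speeds, the gap of HCMM is $n^{-2K/(K+1)+o(1)}$. When the normalized loads are sampled independently from a density, it is $\Theta(n^{-2})$ with high probability. In both cases, the gap of Lattice HCMM is smaller by a polynomial factor.
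\end{abstract}

\begin{IEEEkeywords}
Coded computation, heterogeneous clusters, second-order asymptotics, Diophantine approximation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{arge} linear computations are routinely spread over many machines, and a few slow machines can then hold up the whole job. Coding removes the need to wait for them. If the workers multiply an input vector by coded rows of a matrix, the product can be recovered from any sufficiently large set of results \cite{lee}. When the machines differ, the designer must also decide how many rows each of them should receive.

Reisizadeh, Prakash, Pedarsani and Avestimehr \cite{hcmm} posed this load allocation problem and proposed \emph{Heterogeneous Coded Matrix Multiplication (HCMM)}, which maximizes the expected number of results returned by a deadline. Their main theorem states that, for shifted exponential run-times, the expected completion times of HCMM and of the best allocation have the same limit as the number $n$ of workers grows. They extend it to shifted Weibull run-times. The concentration argument behind the theorem resolves the completion time to within order $(\log n)/\sqrt n$.

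Later work has carried this first-order theory to other settings. Kim, Park and Choi \cite{kim} derive asymptotically optimal loads for groups of identical workers. Sun et al.\ \cite{sun1,sun2} treat several masters and communication delays through approximate optimization problems. Wang et al.\ \cite{wang} let workers return partial results, which changes the model and lowers the latency, and they again prove equality of limits. A related problem arises in storage under a budget. There, Leong, Dimakis and Ho \cite{leong} optimize the expected recovery delay over equal-sized allocations, where rounding effects are decisive, and Daskalakis et al.\ \cite{dask} give an approximation scheme for the recovery probability. Threshold times for prescribed weights are studied in \cite{muller}. To our knowledge, neither the true order of the gap of HCMM nor the second term of the optimum has been determined for heterogeneous clusters.

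We now describe the effect that governs the gap. The last reply usually brings more results than the master needs, and the excess is wasted. Suppose that all loads and the size of the task are multiples of one block size $h$. The expected excess then falls by about $h/2$, as in the classical continuity correction for lattice distributions. Rounding the HCMM loads to multiples of $h$ has a price, but the price is only quadratic in the rounding errors, because these loads maximize the expected return. Choosing $h$ is therefore a problem of simultaneous Diophantine approximation. Our algorithm, \emph{Lattice HCMM (LHCMM)}, solves it by a one-dimensional search.

The main contribution is a converse that applies to all real load vectors. Under the regularity assumptions of Section \ref{sec:prob}, it bounds the relative gap of HCMM by $(\rho+o(1))/n$, where $\rho$ is the coding redundancy, and this bound is sharp. For clusters with a limiting load profile, it identifies the $1/n$ term of the optimum. For typical clusters with $K\ge2$ types or with continuously distributed speeds, it shows that LHCMM removes all but a polynomially small fraction of the gap of HCMM.

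The proof expands the expected completion time by Fourier analysis. The sharp constant comes from Beurling's extremal functions \cite{vaaler}, used in the manner of Prawitz's smoothing inequality \cite{prawitz}. Our measure of how close a load vector is to a lattice adapts the essential least common denominator of Rudelson and Vershynin \cite{rv}. The influence of Diophantine properties on the error in the central limit theorem is known; see, for example, \cite{bobkov,hall}. Here the weights are decision variables, so the optimizer can create arithmetic structure at a cost.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\langle z\rangle=\dist(z,\Z)$. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those in $\OO(\cdot)$ and $\Theta(\cdot)$, do not depend on $n$, on the worker or on the allocation. Throughout, $n$ is sufficiently large.

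\section{Problem Formulation and Main Results}\label{sec:prob}

This section recalls the model of \cite{hcmm}, lists our assumptions and states four theorems.

\subsection{Computation Model}

The task is to compute $\mathbf{Ax}$ for a matrix $\mathbf A$ with $r$ rows. Worker $i\in[n]$ stores $\ell_i$ coded rows and multiplies them by $\mathbf x$. Any $r$ of the coded inner products determine $\mathbf{Ax}$. As in the analysis of \cite{hcmm}, the allocation $\bl=(\ell_1,\dots,\ell_n)$ ranges over $[0,\infty)^n$, and decoding time is not counted.

\subsection{Network Model}

Worker $i$ returns all its results at time $T_i=\ell_iY_i$. The variables $Y_i$ are independent, with distribution functions $F_i$. The shifted Weibull model is
\begin{equation}\label{eq:weibull}
F_i(y)=1-e^{-(\mu_i(y-a_i))^{\alpha_i}},\qquad y\ge a_i,
\end{equation}
and $\alpha_i=1$ gives the shifted exponential model. The aggregate return and the completion time are
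\[
X(t)=\sum_{i=1}^n\ell_i\mathbf 1\{T_i\le t\},\qquad T(\bl)=\inf\{t:X(t)\ge r\}.
\]

\subsection{Problem Formulation}

Let $U(\bl)=\E[T(\bl)]$. The problem of interest is
\[
\mathcal P_{\mathrm{main}}:\qquad \E[T_\OPT]=\inf_{\bl\in[0,\infty)^n}U(\bl).
\]

\textbf{Assumptions.} Put $g_i(y)=F_i(y)/y$ and $g_i(\infty)=0$. The cluster may change with $n$, but there are fixed constants $0<c_0<1<C_0$ such that every worker satisfies the following.
\begin{itemize}
\item[(A1)] $Y_i\ge c_0$ and $\E[Y_i]\le C_0$.
\item[(A2)] $g_i$ attains its maximum $s_i$ at a point $\lambda_i$, and $s_i-g_i(y)\ge c_0\min\{1,(y-\lambda_i)^2\}$ for all $y>0$.
\item[(A3)] On $[\lambda_i-c_0,\lambda_i+c_0]$, the function $F_i$ has eight continuous derivatives, all bounded by $C_0$.
\end{itemize}
These conditions hold for \eqref{eq:weibull} when $a_i,\mu_i,\alpha_i=\Theta(1)$, which is the regime of \cite{hcmm} (see Appendix \ref{app:weibull}). They imply $s_i,\lambda_i\in[c_0,1/c_0]$ and $F_i'(\lambda_i)=s_i$. Since $g_i''(\lambda_i)=F_i''(\lambda_i)/\lambda_i$, they also imply
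\[
q_i:=-\tfrac12\lambda_i^3F_i''(\lambda_i)=\Theta(1).
\]

Let $s=\sum_is_i=\Theta(n)$ and $\tau^*=r/s$. By HCMM we mean the allocation $\ell_i^*=\tau^*/\lambda_i$, which is the one implemented in \cite{hcmm}. Remark \ref{rem:tstar} treats the other variant in that paper. The coding redundancy of HCMM is $\rho=\sum_i\ell_i^*/r=\Theta(1)$. The relative gap of a scheme $\mathsf S$ is
\[
\Gap_{\mathsf S}=\big(\E[T_{\mathsf S}]-\E[T_\OPT]\big)/\tau^*.
\]

\subsection{Main Results}

All four theorems assume (A1)--(A3). The scheme LHCMM is Algorithm \ref{alg} in Section \ref{sec:scheme}. Define
\begin{equation}\label{eq:kappa}
\kappa^*=\frac1{2s}\sum_is_i\Big(\frac1{\lambda_i}-2s_i\Big)
+\frac1{s^2}\Big(\sum_is_i\Big(\frac1{\lambda_i}-s_i\Big)\Big)\Big(\sum_i\frac{q_i}{\lambda_i^2}\Big)=\OO(1).
\end{equation}

\begin{theorem}\label{thm1}
For every cluster,
\[
\Gap_\HC\le\frac\rho n+\OO\Big(\frac{\log^2n}{n^{3/2}}\Big),\qquad
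\Big|\frac{\E[T_\OPT]}{\tau^*}-1-\frac{\kappa^*}s\Big|\le\frac\rho{2n}+\OO\Big(\frac{\log^2n}{n^{3/2}}\Big),
\]
and $\Gap_\LH=\OO(1/n)$. There are shifted exponential clusters with $\limsup_{n\to\infty}n\Gap_\HC/\rho=1$.
\end{theorem}

\begin{remark}
Theorem \ref{thm1} sharpens Theorems 1 and 3 of \cite{hcmm}, which assert that the gap tends to zero. It also allows heavy tails, since (A1) asks only for a bounded mean.
\end{remark}

The next theorem gives the second term of the optimum exactly.

\begin{theorem}\label{thm2}
Suppose that the empirical distribution of $1/\lambda_1,\dots,1/\lambda_n$ converges weakly to a law $P$, and that every $1/\lambda_i$ lies in the support of $P$. Let $h^*$ be the largest $h>0$ such that this support is contained in $h\Z$, and let $h^*=0$ if there is none. Then
\[
\E[T_\OPT]=\tau^*\Big(1+\frac{\kappa^*-h^*/2}{s}+o\Big(\frac1n\Big)\Big),\qquad \Gap_\LH=o\Big(\frac1n\Big).
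\]
If $h^*=0$, then $\Gap_\HC=o(1/n)$. If $h^*>0$, then
\[
\Gap_\HC=\frac{h^*\lceil s/h^*\rceil-s}{s}+o\Big(\frac1n\Big).
\]
\end{theorem}

\begin{remark}
The hypothesis holds for any fixed finite set of machine types with positive limiting proportions. It holds almost surely for independently sampled machines with a common law. For identical shifted exponential workers, the formula reduces to $\E[T_\OPT]=\tau^*(1-\frac1{2n}+o(\frac1n))$. In particular, $\tau^*$ need not be a lower bound at finite $n$.
\end{remark}

Typical heterogeneous clusters have $h^*=0$. The remaining theorems find the order of their gap.

\begin{theorem}\label{thm3}
Let $K\ge2$ and $\beta=(K-1)/(K+1)$. The following holds for Lebesgue-almost every $(\xi_1,\dots,\xi_K)\in(0,\infty)^K$. If the numbers $1/\lambda_i$ take only the values $\xi_1,\dots,\xi_K$, each $\Theta(n)$ times, then
\[
\Gap_\HC=n^{-1-\beta+o(1)}=n^{-2K/(K+1)+o(1)},\qquad \Gap_\LH\le n^{-1-3\beta/2+o(1)}.
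\]
\end{theorem}

\begin{theorem}\label{thm4}
Suppose that the cluster is random, and that the numbers $1/\lambda_i$ are independent with a fixed common density. Then, with probability $1-\OO(e^{-cn})$ over the choice of the cluster,
\[
\Gap_\HC=\Theta(n^{-2}),\qquad \Gap_\LH=\OO\big(n^{-5/2}\log^8n\big).
\]
\end{theorem}

\begin{remark}
Speeding up a machine by some factor multiplies $1/\lambda_i$ by that factor. Hence Theorem \ref{thm3} covers almost every choice of speeds for $K$ given run-time shapes. With two types, the gap is $n^{-4/3+o(1)}$ for HCMM and at most $n^{-3/2+o(1)}$ for LHCMM.
\end{remark}

\begin{remark}
The theorems concern real loads and hold for every $r>0$. Rounding the loads up to integers multiplies the completion time by at most $1+1/\min\{\ell_i:\ell_i>0\}$. The upper bounds therefore carry over to whole rows once $r/n$ is large enough for this factor to be negligible.
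\end{remark}

\section{The Proposed LHCMM Scheme and Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{sec:scheme}

We first describe the algorithm. We then expand the expected completion time of an arbitrary competitive allocation and deduce the two theorems.

Multiplying $r$ and all loads by one factor multiplies $T$ by that factor. \emph{From now on we take $r=s$, so that $\tau^*=1$ and $\ell_i^*=1/\lambda_i$.}

\subsection{Alternative Formulation of $\mathcal P_{\mathrm{main}}$ via a Common Block Size}

For $\bl$ near $\bl^*$, let $m(t)$ and $v(t)$ be the mean and variance of $X(t)$:
\[
m(t)=\sum_i\ell_iF_i(t/\ell_i),\qquad v(t)=\sum_i\ell_i^2F_i(t/\ell_i)\big(1-F_i(t/\ell_i)\big).
\]
Define
\[
\kappa(\bl)=s\,\frac{v'm'-vm''}{2(m')^3}\bigg|_{t=1},\qquad
\gamma_i=\frac{\partial\kappa}{\partial\ell_i}(\bl^*),\qquad
\ell_i^\circ=\ell_i^*-\frac{\gamma_i}{2q_i}.
\]
At $\bl=\bl^*$ and $t=1$ we have $m'=s$, $m''=-2\sum_iq_i/\lambda_i^2$, $v=\sum_is_i(\ell_i^*-s_i)$ and $v'=\sum_is_i(\ell_i^*-2s_i)$. Thus $\kappa(\bl^*)=\kappa^*$. Since $\kappa$ is a smooth function of four averages over the workers, $\gamma_i=\OO(1/n)$. Writing $\|\mathbf e\|_q^2=\sum_iq_ie_i^2$, we get
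\[
\Gamma_0:=\|\bl^\circ-\bl^*\|_q^2=\OO(1/n).
\]

The price of a block size $h$ is
\[
Q(h)=\min_{\bl\in h\Z^n}\|\bl-\bl^\circ\|_q^2=\sum_iq_i\dist(\ell_i^\circ,h\Z)^2.
\]
With $q=\sum_iq_i$, we weigh this price against the saving $h/2$:
\[
\mathcal P_{\mathrm{lat}}:\qquad \Gamma=\max\Big\{\frac h2-Q(h):\ h=\frac sk,\ k\in\Z,\ \sqrt n\le k\le4sq\Big\}.
\]

\begin{algorithm}[h]
\caption{Lattice HCMM (LHCMM)}\label{alg}
\textbf{Input:} $\lambda_i$ and the first three derivatives of $F_i$ at $\lambda_i$, for each $i\in[n]$\\
\textbf{Output:} a load for each worker
\begin{algorithmic}[1]
\State compute $s$, the weights $q_i$ and the vector $\bl^\circ$
\State find a maximizer $\hat h$ of $\mathcal P_{\mathrm{lat}}$ by trying every $k$
\State let $\hat\ell_i$ be a multiple of $\hat h$ nearest to $\ell_i^\circ$
\State \Return $\hat\bl$ (for general $r$, return $\tau^*\hat\bl$)
\end{algorithmic}
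\end{algorithm}

There are $\OO(n^2)$ values of $k$, so the algorithm takes $\OO(n^3)$ arithmetic and rounding operations.

\subsection{Expanding the Expected Completion Time}

We measure the distance from HCMM by
\[
\Delta=\Delta(\bl)=\sum_i\min\{1,(\ell_i-\ell_i^*)^2\},
\]
and call $\bl$ \emph{admissible} if $\Delta\le n^{4/5}$. Let $B=2/c_0$. By (A1), a worker with $\ell_i>B$ cannot finish by time $2$. So for every allocation and every $t\le2$, the variable $X(t)$ is a sum of independent terms in $[0,B]$. By Hoeffding's inequality, a deviation of $z$ from its mean in a given direction has probability at most $e^{-2z^2/(nB^2)}$. Moreover,
\begin{equation}\label{eq:mean}
\E[X(t)]=t\sum_ig_i(t/\ell_i)\le ts.
\end{equation}

\begin{lemma}\label{lem:local}
If $U(\bl)\le1+n^{-1/4}$, then $\bl$ is admissible.
\end{lemma}

\begin{proof}
Let $\delta=n^{-1/4}$ and $t=1+2\delta$. If $\E[X(t)]\le r-n\delta$, then $U(\bl)\ge t(1-e^{-c\sqrt n})>1+\delta$, a contradiction. Hence $ts-\E[X(t)]=\OO(n\delta)$. By \eqref{eq:mean} and (A2), $\sum_i\min\{1,(t/\ell_i-\lambda_i)^2\}=\OO(n\delta)$. Since
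\[
\min\{1,(\ell_i-\ell_i^*)^2\}\le C\min\{1,(t/\ell_i-\lambda_i)^2\}+C\delta^2,
\]
we obtain $\Delta=\OO(n^{3/4})$.
\end{proof}

An admissible allocation may still give some workers loads far from $\ell_i^*$, where $F_i$ need not be smooth. Fix a small constant $\zeta<c_0/2$, and then a sufficiently small constant $\eta<1/2$. Put $I=[1-\eta,1+\eta]$. Call worker $i$ \emph{regular} if $|\ell_i-\ell_i^*|\le\zeta$, and \emph{exceptional} otherwise. There are at most $\Delta/\zeta^2$ exceptional workers. The constants can be chosen so that
\begin{align}
&F_i'(t/\ell_i)\ge c\ \text{ and }\ c\le F_i(t/\ell_i)\le1-c &&\text{for regular $i$ and $t\in I$},\label{eq:reg}\\
&\ell_iF_i\big((1+\eta)/\ell_i\big)\le s_i-c &&\text{for exceptional $i$},\label{eq:exc}
\end{align}
and so that (A3) applies at the points $t/\ell_i$ in \eqref{eq:reg}. Indeed, \eqref{eq:reg} follows from $F_i'(\lambda_i)=s_i\ge c_0$ and (A3). For small $\eta$, (A2) bounds the left side of \eqref{eq:exc} by $(1+\eta)(s_i-c\zeta^2)$.

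Let $\bl$ be admissible. For $t\in I$, obtain $\widetilde X(t)\ge X(t)$ by replacing the term of each exceptional worker with $\ell_i\mathbf 1\{T_i\le1+\eta\}$. From here on, $m(t)$ and $M_k(t)$ denote the mean and the $k$th central moment of $\widetilde X(t)$. By \eqref{eq:reg}, $m'=\Theta(n)$ on $I$. By (A2), (A3) and \eqref{eq:exc}, $r-m(1)=\Theta(\Delta)$. Therefore the equation $m(t_0)=r$ has a unique solution in $I$, and
\begin{equation}\label{eq:t0}
t_0-1=\Theta(\Delta/n).
\end{equation}
The smooth part of the completion time is
\begin{equation}\label{eq:Psi}
\Psi(\bl)=t_0+\sum_{k=2}^4\frac{(-1)^k}{k!}\Big(\frac1{m'}\frac d{dt}\Big)^{k-1}\frac{M_k}{m'}\bigg|_{t=t_0}.
\end{equation}

Let $h_0=4\pi B$. The \emph{effective span} $u=u(\bl)$ is the largest $h\in[n^{-2},h_0]$ such that
\begin{equation}\label{eq:span}
\sum_{i\ \mathrm{regular}}\langle\ell_i/h\rangle^2\le\log^2n.
\end{equation}
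If there is no such $h$, set $u=n^{-2}$. Finally, let
\[
V(z)=1-\eta+\int_I\Pr[\widetilde X(t)<r+z]\,dt.
\]
The following estimate is the analytic core of the paper. It is proved in Appendix \ref{app:fourier}.

\begin{lemma}\label{lem:fourier}
For admissible $\bl$ and $|z|\le h_0$,
\[
\Big|V(z)-\Psi(\bl)-\frac z{m'(t_0)}\Big|\le\frac u{2m'(t_0)}+C(u+|z|)n^{-3/2}+Cn^{-3}.
\]
\end{lemma}

We next describe how $\Psi$ depends on the allocation.

\begin{lemma}\label{lem:smooth}
We have $s\Psi(\bl^*)=s+\kappa^*+\OO(1/n)$. For admissible $\bl$, we have $m'(t_0)=s(1+\OO(\sqrt{\Delta/n}))$ and
\begin{equation}\label{eq:coarse}
c\Delta-C/n\le s\Psi(\bl)-s\Psi(\bl^*)\le C\Delta+C/n.
\end{equation}
If $\|\bl-\bl^*\|\le\zeta$, then
\begin{equation}\label{eq:fine}
s\Psi(\bl)=s\Psi(\bl^*)-\Gamma_0+\|\bl-\bl^\circ\|_q^2+\OO\big(\|\bl-\bl^*\|^3+n^{-2}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_k(t)$ be the cumulants of $\widetilde X(t)$, so that $M_2=\sigma_2$, $M_3=\sigma_3$ and $M_4=\sigma_4+3\sigma_2^2$. Let $A(\bl,t)$ be the vector with entries $m^{(j+1)}(t)/n$ and $\sigma_k^{(j)}(t)/n$, for $0\le j\le3$ and $2\le k\le4$. Expanding \eqref{eq:Psi} gives
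\[
s(\Psi(\bl)-t_0)=R_1(A(\bl,t_0))+n^{-1}R_2(A(\bl,t_0)).
\]
Here $R_1$ comes from $k=2$ and $R_2$ from $k=3,4$. Both are polynomials of bounded degree, with bounded coefficients, in $n/m'$ and the entries of $A$. If all workers are regular, then $R_1(A(\bl,1))=\kappa(\bl)$. As $t_0=1$ for $\bl^*$, the first claim follows.

Each entry of $A$ is an average of $n$ bounded terms. The term of a regular worker has bounded first and second derivatives in $(\ell_i,t)$. The Cauchy--Schwarz inequality, the bound on the number of exceptional workers and \eqref{eq:t0} give
\begin{equation}\label{eq:A}
\|A(\bl,t)-A(\bl^*,1)\|=\OO\big(\sqrt{\Delta/n}\big),\qquad 1\le t\le t_0.
\end{equation}
This proves the claim on $m'(t_0)$. It also gives $s\Psi(\bl)-s\Psi(\bl^*)=\Theta(\Delta)+\OO(\sqrt{\Delta/n})$, which implies \eqref{eq:coarse} by the arithmetic--geometric mean inequality.

Now let $\mathbf e=\bl-\bl^*$ satisfy $\|\mathbf e\|\le\zeta$. All workers are regular and $\Delta=\|\mathbf e\|^2$. At $\ell_i^*$, the function $\ell\mapsto\ell F_i(1/\ell)$ has value $s_i$, first derivative $0$ and second derivative $-2q_i$. Hence $r-m(1)=\|\mathbf e\|_q^2+\OO(\|\mathbf e\|^3)$, and \eqref{eq:A} gives
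\[
s(t_0-1)=\|\mathbf e\|_q^2+\OO(\|\mathbf e\|^3).
\]
The difference $A(\bl,t_0)-A(\bl^*,1)$ is the linearization of $A(\cdot,1)$ applied to $\mathbf e$, which is $\OO(\|\mathbf e\|/\sqrt n)$, plus an error $\OO(\|\mathbf e\|^2/n)$. Therefore
\[
R_1(A(\bl,t_0))=\kappa^*+\sum_i\gamma_ie_i+\OO(\|\mathbf e\|^2/n).
\]
The term $n^{-1}R_2$ changes by $\OO(n^{-3/2}\|\mathbf e\|)$. All these errors are $\OO(\|\mathbf e\|^3+n^{-2})$. Completing the square proves \eqref{eq:fine}.
\end{proof}

\begin{lemma}\label{lem:U}
Let $\bl$ be admissible, and put $\epsilon=u\sqrt{(1+\Delta)/n}+n^{-2}$.
\begin{itemize}
\item[(a)] $sU(\bl)\ge s\Psi(\bl)-u/2-C\epsilon$.
\item[(b)] If every exceptional worker has load zero, then $|sU(\bl)-s\Psi(\bl)|\le u/2+C\epsilon$.
\item[(c)] If, in addition, $\bl\in h\Z^n$ for some $h\in[n^{-2},h_0]$, then $u\ge h$ and
\[
\Big|sU(\bl)-s\Psi(\bl)-\big(h\lceil r/h\rceil-r\big)+\frac h2\Big|\le\frac{u-h}2+C\epsilon.
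\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $U(\bl)=\int_0^\infty\Pr[X(t)<r]\,dt$. By \eqref{eq:mean}, the integrand is at least $1-e^{-cn}$ for $t\le1-\eta$. Since $X\le\widetilde X$ on $I$, it follows that $U(\bl)\ge V(0)-e^{-cn}$. Lemmas \ref{lem:fourier} and \ref{lem:smooth} give (a).

In case (b), $X=\widetilde X$ on $I$ and $m(1+\eta)\ge r+cn$. In particular $\sum_i\ell_i\ge r$, so $T\le\sum_iT_i$. Let $X_{-i}$ be the return without worker $i$. The event $T>1+\eta$ implies $X_{-i}(1+\eta)<r$, and the latter event is independent of $T_i$. Thus
\[
\E[(T-1-\eta)_+]\le\sum_i\E[T_i]\Pr[X_{-i}(1+\eta)<r]=\OO(ne^{-cn}).
\]
Hence $U(\bl)=V(0)+\OO(e^{-cn})$, which gives (b).

In case (c), $u\ge h$ by \eqref{eq:span}. Put $z_+=h\lceil r/h\rceil-r\in[0,h)$. Since $X(t)\in h\Z$, we have $V(z)=V(0)$ for all $z\in(z_+-h,z_+]$. Apply the lower bound of Lemma \ref{lem:fourier} at $z=z_+$, and its upper bound as $z\downarrow z_+-h$. This gives
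\[
z_+-\frac u2-C\epsilon\le sU(\bl)-s\Psi(\bl)\le z_+-h+\frac u2+C\epsilon,
\]
which is (c).
\end{proof}

\begin{remark}\label{rem:tstar}
Algorithm 1 of \cite{hcmm} uses the loads $t^*/\lambda_i$, where the deadline $t^*$ is missed with probability $o(1/n)$. The return at that deadline is $t^*\sum_i\ell_i^*\mathbf 1\{Y_i\le\lambda_i\}$. The central limit theorem forces $\sqrt n(t^*-1)\to\infty$, and hence $\Delta\to\infty$. By Lemma \ref{lem:local}, \eqref{eq:coarse} and Lemma \ref{lem:U}, $n$ times the gap of this variant tends to infinity. Our theorems thus concern the better of the two variants.
\end{remark}

\subsection{Second-Order Optimality}

The block sizes that a good allocation can afford are controlled by
\[
D(h)=\dist(\bl^*,h\Z^n),\qquad H=\max\big\{h\in(0,h_0]:D(h)\le\sqrt h\,\log^2n\big\}.
\]
Since $D(h)\le h\sqrt n/2$, we have $H\ge1/n$.

\begin{lemma}\label{lem:H}
\begin{itemize}
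\item[(a)] If $U(\bl)\le U(\bl^*)$ or $\bl=\hat\bl$, then $\bl$ is admissible, $u(\bl)\le H$ and $\Delta(\bl)\le CH$.
\item[(b)] $c/n\le2\Gamma\le\hat h\le H$ and $D(\hat h)^2\le\|\hat\bl-\bl^*\|^2\le C\hat h$.
\item[(c)] For every $h\in(0,h_0]$, we have $\Gamma\ge h/2-\big(\sqrt{Q(h)}+Ch/\sqrt n\big)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with (b). Since $Q(h)\le qh^2/4$, the choice $k=\lceil sq\rceil$ gives $\Gamma\ge(1-o(1))/(4q)$. Hence $c/n\le2\Gamma\le\hat h$ and $Q(\hat h)\le\hat h/2$. If $\hat h>h_0$, then every $\ell_i^\circ$ rounds to zero and $Q(\hat h)\ge cn$. This is impossible, because $\hat h\le s/\sqrt n$. So $\hat h\le h_0$. Finally, $\|\hat\bl-\bl^*\|^2\le C(Q(\hat h)+\Gamma_0)\le C\hat h$. This bounds $D(\hat h)$ and shows that $\hat h\le H$.

For (c), note that any $k>4sq$ has objective value less than $1/(8q)<\Gamma$. Thus $\Gamma$ is the maximum over all integers $k\ge\sqrt n$. Take $k=\lceil s/h\rceil$ and $h'=s/k$, so that $h(1-h/s)\le h'\le h$. A point of $h\Z^n$ nearest to $\bl^\circ$ has norm $\OO(\sqrt n)$, and multiplying it by $h'/h$ moves it by $\OO(h/\sqrt n)$. Hence $\sqrt{Q(h')}\le\sqrt{Q(h)}+Ch/\sqrt n$. The loss $(h-h')/2=\OO(h^2/n)$ is absorbed by enlarging $C$.

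For (a), we first show that an admissible allocation with $\Delta=\OO(u+H)$ has $u\le H$. Otherwise $u>H>n^{-2}$, so \eqref{eq:span} holds at $h=u$. Each exceptional worker contributes at most $h_0^2/4$ to $D(u)^2$. The triangle inequality then gives
\[
D(u)\le u\log n+C\sqrt\Delta\le C\sqrt u\,\log n\le\sqrt u\,\log^2n,
\]
contrary to the maximality of $H$.

This observation proves (a) for $\bl^*$ and, by (b), for $\hat\bl$. Lemma \ref{lem:U}(b) now gives $sU(\bl^*)\le s\Psi(\bl^*)+CH=s+\OO(1)$. Suppose that $U(\bl)\le U(\bl^*)$. Then $\bl$ is admissible by Lemma \ref{lem:local}. Lemma \ref{lem:U}(a) and \eqref{eq:coarse} give $c\Delta-Cu-C/n\le CH$. So $\Delta=\OO(u+H)$, and the observation applies again.
\end{proof}

Lemmas \ref{lem:smooth}--\ref{lem:H} together yield
\begin{equation}\label{eq:sandwich}
s+\kappa^*-\frac H2-\frac C{\sqrt n}\le s\,\E[T_\OPT]\le sU(\bl^*)\le s+\kappa^*+\frac H2+\frac C{\sqrt n}.
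\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
If $\ell_i^*<H$, then $\dist(\ell_i^*,H\Z)=\min\{\ell_i^*,H-\ell_i^*\}\ge(c_0/h_0)(H-\ell_i^*)$. By the Cauchy--Schwarz inequality,
\[
H-\frac1n\sum_i\ell_i^*\le\frac1n\sum_i(H-\ell_i^*)_+\le\frac{CD(H)}{\sqrt n}=\OO\Big(\frac{\log^2n}{\sqrt n}\Big).
\]
Since $\sum_i\ell_i^*=\rho s$, both displayed bounds of the theorem follow from \eqref{eq:sandwich}.

For LHCMM we have $\Delta(\hat\bl)=\OO(1)$, so there are $\OO(1)$ exceptional workers. Setting their loads to zero cannot decrease $U$, and it leaves $\Delta=\OO(1)$. Lemmas \ref{lem:smooth} and \ref{lem:U}(b) give $U(\hat\bl)\le1+\OO(1/n)$. Hence $\Gap_\LH=\OO(1/n)$.

For sharpness we use Theorem \ref{thm2}, whose proof below does not depend on this one. Take identical shifted exponential workers and let $p=F(\lambda)$. Then $h^*=1/\lambda$, $s=np/\lambda$ and $\rho=1/p$, so
\[
\Gap_\HC=\big(\lceil np\rceil-np+o(1)\big)\rho/n.
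\]
Here $e^{\mu\lambda}=e^{a\mu}(1+\mu\lambda)$ and $p=\mu\lambda/(1+\mu\lambda)$. As $a\mu$ varies, $p$ takes every value in $(0,1)$. For irrational $p$, we have $\limsup_n(\lceil np\rceil-np)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix $\delta>0$. On $[h^*+\delta,h_0]$, the functions $D(h)^2/n$ are equicontinuous. They therefore converge uniformly to $\int\dist(\xi,h\Z)^2\,dP(\xi)$. This limit is continuous, and it is positive by the definition of $h^*$. Hence $H\le h^*+o(1)$, and \eqref{eq:sandwich} gives
\[
s\,\E[T_\OPT]\ge s+\kappa^*-h^*/2-o(1).
\]

Next, $\Gamma\ge h^*/2-o(1)$. For $h^*=0$ this holds because $\Gamma>0$. For $h^*>0$ it follows from Lemma \ref{lem:H}(c), since $Q(h^*)\le\Gamma_0$. On the other hand, $\Gamma=\hat h/2-Q(\hat h)$ and $\hat h\le H$. We conclude that $\hat h=h^*+o(1)$ and $Q(\hat h)=o(1)$. Thus $\|\hat\bl-\bl^*\|=o(1)$, all workers are regular, and $0\le u(\hat\bl)-\hat h\le H-\hat h=o(1)$. As $r/\hat h$ is an integer, Lemmas \ref{lem:smooth} and \ref{lem:U}(c) give
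\[
sU(\hat\bl)=s+\kappa^*-h^*/2+o(1).
\]
This matches the lower bound and proves the first two claims.

If $h^*=0$, then \eqref{eq:sandwich} gives $\Gap_\HC=o(1/n)$. If $h^*>0$, apply Lemma \ref{lem:U}(c) to $\bl^*\in h^*\Z^n$, with $u(\bl^*)\le H\le h^*+o(1)$. It gives
\[
sU(\bl^*)=s+\kappa^*-h^*/2+\big(h^*\lceil s/h^*\rceil-s\big)+o(1).\qedhere
\]
\end{proof}

\section{Generic Clusters and Proofs of Theorems \ref{thm3} and \ref{thm4}}

We now look below the scale $1/n$. The first step shows that, when $H$ is small, $\mathcal P_{\mathrm{lat}}$ determines the value of $\mathcal P_{\mathrm{main}}$ to higher accuracy.

\begin{lemma}\label{lem:reduction}
Suppose that $H=o(1)$, and put $\mathcal E=H^{3/2}\log^2n$. Then
\[
s\Gap_\LH=\OO(\mathcal E),\qquad s\Gap_\HC=\Gamma_0+\Gamma+\OO\big(u(\bl^*)+\mathcal E\big).
\]
\end{lemma}

\begin{proof}
Let $\bl$ satisfy $U(\bl)\le U(\bl^*)$ or $\bl=\hat\bl$. By Lemma \ref{lem:H}(a), all workers are regular, $u\le H$ and $\|\bl-\bl^*\|^2=\Delta=\OO(H)$. Since $H\ge1/n$, we also have $\|\bl-\bl^\circ\|_q=\OO(\sqrt H)$. For the same reason, the error in \eqref{eq:fine} and the quantity $\epsilon$ in Lemma \ref{lem:U} are $\OO(H^{3/2})$.

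We claim that
\begin{equation}\label{eq:key}
\frac u2-\|\bl-\bl^\circ\|_q^2\le\Gamma+\OO(\mathcal E).
\end{equation}
If $u=n^{-2}$, this follows from $\Gamma\ge c/n$. Otherwise \eqref{eq:span} gives $\dist(\bl,u\Z^n)\le u\log n$, so $\sqrt{Q(u)}\le\|\bl-\bl^\circ\|_q+Cu\log n$. By Lemma \ref{lem:H}(c),
\[
\Gamma\ge\frac u2-\big(\|\bl-\bl^\circ\|_q+Cu\log n\big)^2.
\]
Expanding the square proves \eqref{eq:key}.

Combine \eqref{eq:key} with Lemma \ref{lem:U}(a) and \eqref{eq:fine}, and take the infimum over $\bl$. This gives
\begin{equation}\label{eq:lower}
s\,\E[T_\OPT]\ge s\Psi(\bl^*)-\Gamma_0-\Gamma-\OO(\mathcal E).
\end{equation}
For $\bl=\hat\bl$ we have $\|\hat\bl-\bl^\circ\|_q^2=Q(\hat h)=\hat h/2-\Gamma$. In this case \eqref{eq:key} says that $u(\hat\bl)\le\hat h+\OO(\mathcal E)$. Lemma \ref{lem:U}(c) and \eqref{eq:fine} then give
\[
sU(\hat\bl)=s\Psi(\hat\bl)-\hat h/2+\OO(\mathcal E)=s\Psi(\bl^*)-\Gamma_0-\Gamma+\OO(\mathcal E).
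\]
This matches \eqref{eq:lower} and proves the first claim. The second follows because $sU(\bl^*)=s\Psi(\bl^*)+\OO(u(\bl^*))$ by Lemma \ref{lem:U}(b).
\end{proof}

It remains to estimate $H$, $u(\bl^*)$ and $\Gamma$.

\begin{proof}[Proof of Theorem \ref{thm3}]
Put $d=K-1$, so that $\beta=d/(d+2)$. By the Borel--Cantelli lemma, almost every $(\xi_1,\dots,\xi_K)$ has the following property. For each $\delta>0$ there is $c_\delta>0$ such that
\begin{equation}\label{eq:dioph}
\max_j\langle N\xi_j/\xi_K\rangle\ge c_\delta N^{-1/d-\delta}\qquad\text{for all integers }N\ge1.
\end{equation}
Indeed, in a unit cube of ratios, the set where this maximum is below $N^{-1/d-\delta}$ has measure $\OO(N^{-1-d\delta})$. We fix such a vector and allow constants to depend on it and on $\delta$.

For $h\le h_0$, let $N_jh$ be a multiple of $h$ nearest to $\xi_j$, and let $\omega=\max_j|\xi_j-N_jh|$. Then $0\le N_j\le2\xi_j/h$. If $N_K=0$, then $\omega\ge\xi_K$. Otherwise
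\[
|N_K\xi_j-N_j\xi_K|\le(N_K+N_j)\omega\le C\omega/h,
\]
and we can apply \eqref{eq:dioph} with $N=N_K$. In both cases $\omega\ge ch^{1+1/d+\delta}$. Each type occurs $\Theta(n)$ times, so
\[
D(h)\ge c\sqrt n\,h^{1+1/d+\delta}.
\]
Now $D(H)\le\sqrt H\log^2n$. Also, either $u(\bl^*)=n^{-2}$ or $D(u(\bl^*))\le u(\bl^*)\log n$. As $\delta$ is arbitrary,
\begin{equation}\label{eq:Hu}
H\le n^{-\beta+o(1)},\qquad u(\bl^*)\le\max\{n^{-2},n^{-d/2+o(1)}\}.
\end{equation}
In particular, $\Gamma\le H/2\le n^{-\beta+o(1)}$.

For the reverse bound, fix $0<\delta<1-\beta$ and let $L=n^{\beta+\delta}$. Dirichlet's simultaneous approximation theorem \cite[Ch.~II]{schmidt} gives an integer $1\le N\le L$ with $\max_j\langle N\xi_j/\xi_K\rangle\le L^{-1/d}$. By \eqref{eq:dioph}, $N\ge L^{1-o(1)}$. Take $h=\xi_K/N=n^{-\beta-\delta+o(1)}$. Since $1+2/d=1/\beta$,
\[
D(h)^2\le nh^2L^{-2/d}=h\,n^{-\delta/\beta+o(1)}=o(h).
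\]
Hence $Q(h)\le C(D(h)^2+\Gamma_0)=o(h)$, and Lemma \ref{lem:H}(c) gives $\Gamma\ge(\frac12-o(1))h$. Letting $\delta\to0$, we obtain $\Gamma=n^{-\beta+o(1)}$.

By \eqref{eq:Hu}, $\mathcal E\le n^{-3\beta/2+o(1)}$. Since $0<\beta<\min\{1,d/2\}$, each of $\mathcal E$, $\Gamma_0$ and $u(\bl^*)$ is $o(\Gamma)$. Lemma \ref{lem:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Since $\ell_1^*$ has a density, $\E[\cos\theta\ell_1^*]<1$ for $\theta\ne0$. By continuity and the Riemann--Lebesgue lemma, $\E[1-\cos\theta\ell_1^*]\ge c$ for all $\theta\ge2\pi/h_0$. The average $n^{-1}\sum_i(1-\cos\theta\ell_i^*)$ is $\OO(1)$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a sufficiently fine grid of $\OO(n^2)$ points in $[2\pi/h_0,2\pi n^2]$. With probability $1-\OO(e^{-cn})$, the average is bounded below by a positive constant on this whole interval. Since $1-\cos2\pi z\le2\pi^2\langle z\rangle^2$, on this event
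\[
D(h)^2\ge cnh^2\qquad\text{for all }h\in[n^{-2},h_0].
\]

It follows that $u(\bl^*)=n^{-2}$ and $H=\OO(n^{-1}\log^4n)$, so $\mathcal E=\OO(n^{-3/2}\log^8n)$. By Lemma \ref{lem:H}(b), $cn\hat h^2\le C\hat h$, and hence $\Gamma=\Theta(1/n)$. As $0\le\Gamma_0=\OO(1/n)$, Lemma \ref{lem:reduction} gives both claims.
\end{proof}

\section{Conclusion}

For real loads and run-times satisfying (A1)--(A3), the relative gap of HCMM is at most $(\rho+o(1))/n$, and this bound is sharp. Rounding the loads to a well-chosen block size attains the second term of the optimum for the clusters of Theorem \ref{thm2}. It improves the gap by a polynomial factor for the clusters of Theorems \ref{thm3} and \ref{thm4}. These results are asymptotic, and we have not evaluated the algorithm experimentally. For arbitrary clusters whose loads approach a coarse lattice without lying on it, we have determined the $1/n$ term only within the interval in Theorem \ref{thm1}. Its exact value in that case remains open, as does the exact order of the gap of LHCMM.

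\appendices

\section{Proof of Lemma \ref{lem:fourier}}\label{app:fourier}

Fourier transforms are taken with the kernel $e^{\ii\theta y}$.

\textbf{Beurling's functions} \cite[Lemma 5 and Theorem 6]{vaaler}\textbf{:} Let $\Phi(y)=(\sin\pi y)^2/(\pi y)^2$. There is a smooth odd function $S$ with $|\sgn-S|\le\Phi$, whose derivative is integrable and has Fourier transform supported in $[-2\pi,2\pi]$.

Put $b_\pm=(1-S\pm\Phi)/2$. The derivatives $b_\pm'$ are also integrable, with transforms supported in $[-2\pi,2\pi]$. The functions $E_\pm=\pm(b_\pm-\mathbf 1_{(-\infty,0)})$ satisfy
\begin{equation}\label{eq:beurling}
0\le E_\pm\le\Phi,\qquad\int E_\pm(y)\,dy=\tfrac12,
\end{equation}
where the integral uses $\int\Phi=1$ and the fact that $\sgn-S$ is odd.

\begin{proof}[Proof of Lemma \ref{lem:fourier}]
The variable $\widetilde X(t)$ is a sum of independent Bernoulli variables with weights $\ell_i$ and means $p_i(t)$. We discard the terms with $\ell_i=0$ or $\ell_i>B$, which vanish. The functions $p_i$ have eight bounded derivatives on $I$, and they are constant for exceptional workers. From $|1-p+pe^{\ii\phi}|^2=1-4p(1-p)\sin^2(\phi/2)$ and \eqref{eq:reg},
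\begin{equation}\label{eq:cf}
\big|\E[e^{\ii\theta\widetilde X(t)}]\big|\le\exp\Big(-c\sum_{i\ \mathrm{regular}}\langle\theta\ell_i/2\pi\rangle^2\Big).
\end{equation}

\emph{Step 1: an occupation measure and its approximation.} Fix a smooth $w:\mathbb R\to[0,1]$ that is supported in the interior of $I$ and equals $1$ on $[1-\eta/2,1+\eta/2]$. Define a measure $\nu$ on $\mathbb R$ by
\[
\nu(J)=\int w(t)\Pr[\widetilde X(t)\in J]\,dt.
\]
Since $t_0=1+o(1)$, we have $|m(t)-r|\ge cn$ at every $t\in I$ with $w(t)\ne1$. Hoeffding's inequality gives
\begin{equation}\label{eq:Vnu}
V(z)-t_0=\nu((-\infty,r+z))-\int_{t<t_0}w(t)\,dt+\OO(e^{-cn}).
\end{equation}

Regard $W=w/m'$ and $M_kW$ as functions of $y=m(t)$, extended by zero outside $m(I)$. Let $\nu_0$ be the signed measure with density
\[
f=W+\sum_{k=2}^4\frac{(-1)^k}{k!}\frac{d^k}{dy^k}(M_kW).
\]
We have $W=\OO(1/n)$, $M_2,M_3=\OO(n)$ and $M_4=\OO(n^2)$. Each derivative in $y$ contributes a further factor $\OO(1/n)$. Therefore
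\begin{equation}\label{eq:f}
|f|\le C/n,\qquad|f'|\le C/n^2,\qquad f(y)=1/m'(t_0)+\OO(n^{-2})\ \text{ for }|y-r|\le h_0.
\end{equation}
Integrating $f$, and using \eqref{eq:Psi} and the fact that $w=1$ near $t_0$, we get
\begin{equation}\label{eq:nu0}
\nu_0((-\infty,r+z))=\int_{t<t_0}w(t)\,dt+\Psi(\bl)-t_0+\frac z{m'(t_0)}+\OO(|z|n^{-2}).
\end{equation}

\emph{Step 2: comparison of the transforms.} We prove that
\begin{equation}\label{eq:L1}
\int_{|\theta|<2\pi/u}\frac{|\hat\nu(\theta)-\hat\nu_0(\theta)|}{|\theta|}\,d\theta=\OO(n^{-3}).
\end{equation}
Put
\[
\chi_t(\theta)=\E\big[e^{\ii\theta(\widetilde X(t)-m(t))}\big],\qquad
\Pi_t(\theta)=1+\sum_{k=2}^4\frac{(\ii\theta)^k}{k!}M_k(t).
\]
Then $\hat\nu=\int we^{\ii\theta m}\chi_t\,dt$ and $\hat\nu_0=\int we^{\ii\theta m}\Pi_t\,dt$. The function $1/m'$ and its first seven derivatives are $\OO(1/n)$. So if a function $G(t)$ and its first seven derivatives are bounded by $G_0$ on $I$, seven integrations by parts and the trivial bound give
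\begin{equation}\label{eq:parts}
\Big|\int w(t)e^{\ii\theta m(t)}G(t)\,dt\Big|\le CG_0(1+n|\theta|)^{-7}.
\end{equation}

First let $|\theta|\le\theta_0:=2\pi/h_0=1/(2B)$. Then $\chi_t=e^\psi$, where
\[
\psi=\sum_i\Big(\log\big(1+p_i(e^{\ii\theta\ell_i}-1)\big)-\ii\theta\ell_ip_i\Big)
=\sum_{k=2}^4\frac{(\ii\theta)^k}{k!}\sigma_k+\OO(n|\theta|^5).
\]
The argument of each logarithm is within $1/2$ of $1$. Hence the remainder bound also holds for the first seven $t$-derivatives. In particular, $\psi$ and these derivatives are $\OO(n\theta^2)$. Since $M_4=\sigma_4+3\sigma_2^2$,
\[
1+\psi+\psi^2/2-\Pi_t=\OO(n^2|\theta|^5),
\]
again with seven $t$-derivatives.

The function $e^\psi-1-\psi-\psi^2/2$ and its first seven $t$-derivatives are $\OO(n^3\theta^6)$. For $n\theta^2\le1$, this follows from the power series. For $n\theta^2>1$, \eqref{eq:cf} gives $|e^\psi|\le e^{-cn\theta^2}$. The $j$th derivative of $e^\psi$ is then $\OO((n\theta^2)^je^{-cn\theta^2})=\OO(1)$, and the other terms are $\OO(n^2\theta^4)$.

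By \eqref{eq:parts}, the range $|\theta|\le\theta_0$ contributes to \eqref{eq:L1} at most
\[
C\int_0^\infty\frac{n^2\theta^4+n^3\theta^5}{(1+n\theta)^7}\,d\theta=\OO(n^{-3}).
\]

Now let $\theta_0<|\theta|<2\pi/u$. Then $h=2\pi/|\theta|$ lies in $(u,h_0)$, so \eqref{eq:span} fails at $h$. By \eqref{eq:cf}, $|\hat\nu(\theta)|\le e^{-c\log^2n}$. Since $u\ge n^{-2}$, the integral of $1/|\theta|$ over this range is $\OO(\log n)$. Also, \eqref{eq:parts} with $G=\Pi_t$ gives $|\hat\nu_0(\theta)|\le Cn^{-5}|\theta|^{-3}$. This proves \eqref{eq:L1}.

\emph{Step 3: smoothing.} Let $y_0=r+z$ and $B_\pm(y)=b_\pm((y-y_0)/u)$. The measures $\nu$ and $\nu_0$ have compact support and equal total mass. Thus $\Lambda(y)=(\nu-\nu_0)((-\infty,y])$ is bounded and compactly supported, and $|\hat\Lambda(\theta)|=|\hat\nu(\theta)-\hat\nu_0(\theta)|/|\theta|$. The transform of $B_\pm'$ is bounded by the absolute constant $\int|b_\pm'|$, and it vanishes for $|\theta|\ge2\pi/u$. Integration by parts, Parseval's identity and \eqref{eq:L1} give
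\[
\int B_\pm\,d(\nu-\nu_0)=-\int B_\pm'(y)\Lambda(y)\,dy=\OO(n^{-3}).
\]

By the definition of $E_\pm$,
\[
\int B_\pm\,d\nu_0=\nu_0((-\infty,y_0))\pm u\int E_\pm(y)f(y_0+uy)\,dy.
\]
By \eqref{eq:f} and $u\le h_0$,
\[
|f(y_0+uy)-f(y_0)|\le Cn^{-1}\min\{1,|y|/n\}\le Cn^{-3/2}|y|^{1/2}.
\]
Since $\int|y|^{1/2}\Phi(y)\,dy<\infty$, \eqref{eq:beurling} and \eqref{eq:f} yield
\[
\int E_\pm(y)f(y_0+uy)\,dy=\frac1{2m'(t_0)}+\OO(n^{-3/2}).
\]
The measure $\nu$ is nonnegative and $B_-\le\mathbf 1_{(-\infty,y_0)}\le B_+$. We conclude that
\[
\big|(\nu-\nu_0)((-\infty,y_0))\big|\le\frac u{2m'(t_0)}+Cun^{-3/2}+Cn^{-3}.
\]
Together with \eqref{eq:Vnu} and \eqref{eq:nu0}, this proves the lemma.
\end{proof}

\section{The Shifted Weibull Model Satisfies (A1)--(A3)}\label{app:weibull}

Let $(a,\mu,\alpha)$ range over a compact subset of $(0,\infty)^3$. Condition (A1) is immediate.

On $(a,\infty)$, the derivative $g'$ has the sign of $\varphi(y)=yF'(y)-F(y)$, and $\varphi'=yF''$. If $\alpha\le1$, then $F''<0$ throughout. If $\alpha>1$, then $F''$ is positive before the mode of the density and negative after it. In both cases $\varphi$ is positive just to the right of $a$ and tends to $-1$ at infinity. So $\varphi$ has exactly one zero $\lambda>a$. This zero is the unique maximizer of $g$, and $g''(\lambda)=F''(\lambda)/\lambda<0$.

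By the implicit function theorem, $\lambda$ depends continuously on the parameters. By compactness, $\lambda-a$ and $-g''(\lambda)$ are bounded below, and the first eight derivatives of $F$ are uniformly bounded near $\lambda$. This gives (A3), and it gives (A2) in a neighborhood of $\lambda$ of fixed size. Outside that neighborhood, $g(\lambda)-g(y)$ is bounded below by compactness. Here we use that $g$ is jointly continuous in $y$ and the parameters, vanishes for $y\le a$, and is at most $1/y$. This proves (A2).

\end{document}
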